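# Bounded Human-Assisted Graph Search: It's Enough to Look at Pairs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In *bounded human-assisted graph search*, target nodes are hidden in a directed acyclic graph (DAG), and we choose $k$ reachability questions in advance so that, in the worst case, as few candidates as possible remain. Parameswaran, Das Sarma, Garcia-Molina, Polyzotis and Widom showed that this problem is NP-hard on DAGs, and polynomial on forests whose edges all point toward the roots or all point away from them. We give a short proof of this classification, for one target and for any number of mutually unreachable targets. Its basis is that nodes can remain candidates together exactly when every two of them can. The proof also improves three of the four running times on forests, and shows that the decision problem for multiple targets is NP-complete, which those authors left open.

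## 1. INTRODUCTION

A crowd-sourcing service can place an item in a taxonomy by asking people YES/NO questions. Answers are slow and cost money, so one would like to send a small batch of questions that is informative whatever the replies are. Parameswaran et al. [1] formalized this task as *human-assisted graph search* (HumanGS). Their central result is that finding the best batch of a given size is hard on DAGs and tractable on downward- and upward-forests.

EXAMPLE 1.1. *Take the taxonomy with edges vehicle → car, car → coupe and car → sedan. The targets are the most specific labels that fit an image. We ask whether the image shows a car. A YES rules out vehicle, and a NO rules out the other three labels. So vehicle and coupe never both remain candidates, and we know this without knowing where the targets are.*

Pairs of this kind turn out to be the only constraint. The dynamic programs of [1] keep a separate worst case for each way the targets can lie relative to a subtree. Once the objective is written in terms of pairs, the targets disappear, and this case analysis goes with them. Our contributions are the following.

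- We describe the objective without reference to the targets. (Section 3)
- For one target, we prove NP-completeness on DAGs and give exact algorithms for downward- and upward-forests. The downward algorithm is the greedy rule of Kundu and Misra [2], proved here in full and implemented without median selection. (Section 4)
- For multiple targets, we prove NP-completeness on DAGs and solve both kinds of forest with one short recurrence. (Section 5)

## 2. DIMENSIONS

We keep the three dimensions of [1].

**Dimension 1: Single/Multi.** In Single, the *admissible* target sets are the one-node sets. In Multi, they are the nonempty sets in which no node reaches another.

**Dimension 2: Bounded/Unlimited.** Our subject is Bounded, where the number of questions is prescribed. We do not treat Unlimited, where the targets must be identified exactly.

**Dimension 3: DAG/Downward-Forest/Upward-Forest.** A rooted forest is *downward* if all edges go from parent to child, and *upward* if all go from child to parent. Degrees are arbitrary. We do not revisit the special rules of [1] for balanced trees.

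## 3. THE HumanGS PROBLEM

Let $G=(V,E)$ be a DAG with $n$ nodes. Let $\mathsf{rset}(q)$ be the set of nodes that $q$ reaches, including $q$. Let $\mathsf{pset}(q)$ be the set of nodes other than $q$ that reach $q$. We call the members of a chosen set $N\subseteq V$ *questions*, or *asked* nodes.

DEFINITION 3.1 (CANDIDATES). *Under a target set $U$, the answer to $q$ is YES if $\mathsf{rset}(q)$ meets $U$, and NO otherwise. The candidate set $\mathsf{cand}(N,U)$ is the union of the admissible sets that give the same answers as $U$ on $N$. Its largest size, over admissible $U$, is $\mathsf{wcase}(N)$.*

DEFINITION 3.2 (BOUNDED SEARCH). *Given $G$ and $1\le k\le n$, find $N$ with $|N|\le k$ that minimizes $\mathsf{wcase}(N)$. The decision version asks whether the minimum is at most a given $B$.*

Extra questions never enlarge a candidate set, so requiring $|N|=k$ changes nothing.

In Single, a *class* consists of all nodes reached by exactly the same questions. In Multi, a question $q$ *separates* each node of $\mathsf{pset}(q)$ from each node of $\mathsf{rset}(q)$. A set is *unseparated* if no question separates two of its nodes.

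LEMMA 3.3 (PAIRS). *In Single, $\mathsf{wcase}(N)$ is the size of a largest class. In Multi, it is the size of a largest unseparated set.*

Every forest with questions, $(F,N)$, is built from empty forests by three operations: disjoint union, placing an unasked root above all current roots, and placing an asked root there. We write $j=|N|$, and $w$ for $\mathsf{wcase}(N)$ computed in $F$ alone, with $w=0$ for the empty forest. The next lemma is ordinary dynamic programming.

LEMMA 3.4 (TABLES). *Fix a variant, an orientation and $d\in\{1,2\}$. Give each $(F,N)$ a key consisting of $j$ and $d$ integers between $0$ and $|F|$. Suppose that, for each operation,*

- *the new key is a function of the old keys, and*
- *the new $w$ is a function of the old keys and old values of $w$, nondecreasing in those values.*

*If these functions take constant time, then bounded search on such forests takes $O(k^2n^{2d})$ time.*

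### 3.1 Summary of Results and Outline

THEOREM 3.5 (MAIN). *The decision versions of Single-Bounded and Multi-Bounded are NP-complete on DAGs. On downward- and upward-forests, both problems can be solved exactly within the times in the last column of Table 1.*

| Variant | Graph | Result in [1] | Proved here |
|---|---|---|---|
| Single | DAG | NP-complete (Thm. 4.4) | NP-complete |
| Single | Downward-forest | $O(n\log n)$ (Thm. 4.10) | $O(n\log n)$ |
| Single | Upward-forest | $O(mk^2n^5)$ (Thm. 4.12) | $O(k^2n^4)$ |
| Multi | DAG | NP-hard, in $\Sigma_2^P$ (Thms. 5.2, 5.3) | NP-complete |
| Multi | Either forest | $O(k^2n^6)$ (Thm. 5.5) | $O(k^2n^2)$ |

**Table 1: Bounded search.** Here $m$ is the largest number of children of a node.

Sections 4 and 5 state the five rows and give the algorithms. All proofs are in the appendix.

## 4. SINGLE TARGET NODE

By Lemma 3.3, our task is to make the largest class small.

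### 4.1 Single-Bounded: DAG

The nodes reached by no question form one class, and making it small is a covering problem.

THEOREM 4.1 (DAG). *The decision version of Single-Bounded is NP-complete.*

### 4.2 Single-Bounded: Downward-Forest

Add a dummy root $\rho$, which is never asked and never counted. Let $T_v$ be the current subtree at $v$. For an integer $B\ge1$, the following rule [2] finds a smallest question set whose classes all have at most $B$ nodes.

> Visit the nodes bottom-up, ending at $\rho$. At $v$, while $|T_v|>B$, ask a child $c$ with the largest subtree and delete $T_c$.

THEOREM 4.2 (DOWNWARD-FOREST). *Single-Bounded on a downward-forest can be solved in $O(n\log n)$ time.*

### 4.3 Single-Bounded: Upward-Forest

Only two classes can grow as the forest is built. Let $y$ count the nodes reached by every question, and $z$ those reached by none. If $j=0$, both count all nodes. Writing $[P]$ for $1$ if $P$ holds and $0$ otherwise, the updates are as follows.

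| Operation | New $j$ | New $y$ | New $z$ | New $w$ |
|---|---|---|---|---|
| Union | $j_1+j_2$ | $y_1[j_2=0]+y_2[j_1=0]$ | $z_1+z_2$ | $\max(w_1,w_2,z_1+z_2)$ |
| Unasked root | $j$ | $y+1$ | $z+[j=0]$ | $\max(w,y+1)$ |
| Asked root | $j+1$ | $1$ | $z$ | $\max(w,1)$ |

**Table 2: Single on an upward-forest.**

THEOREM 4.3 (UPWARD-FOREST). *Single-Bounded on an upward-forest can be solved in $O(k^2n^4)$ time.*

## 5. MULTIPLE TARGET NODES

By Lemma 3.3, our task is to make the largest unseparated set small.

### 5.1 Multi-Bounded: DAG

Separation is a partial order, and the unseparated sets are its antichains. This lets us compute $\mathsf{wcase}(N)$ in polynomial time.

THEOREM 5.1 (DAG). *The decision version of Multi-Bounded is NP-complete.*

### 5.2 Multi-Bounded: Downward/Upward-Forest

Here one count suffices. Let $a=|A|$, where

$$A=F\setminus\bigcup_{q\in N}\mathsf{rset}(q)\quad\text{(downward)},\qquad A=F\setminus\bigcup_{q\in N}\mathsf{pset}(q)\quad\text{(upward)}.$$

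| Operation | New $j$ | New $a$ | New $w$ |
|---|---|---|---|
| Union | $j_1+j_2$ | $a_1+a_2$ | $w_1+w_2$ |
| Unasked root | $j$ | $a+1$ | $\max(w,a+1)$ |
| Asked root, downward | $j+1$ | $0$ | $\max(w,a+1)$ |
| Asked root, upward | $j+1$ | $1$ | $\max(w,1)$ |

**Table 3: Multi on a forest.**

THEOREM 5.2 (FORESTS). *Multi-Bounded on a downward- or upward-forest can be solved in $O(k^2n^2)$ time.*

The last two rows have to differ. Theorem 5.4 of [1] passes between the orientations by reversing the edges, but reversal need not preserve the optimal questions or the optimal value. Take $k=1$. On a single edge, the only optimal question is the head. In Example 1.1 the optimum is $3$, while after reversal the question at *car* achieves $2$. We therefore prove both orientations directly.

## 6. RELATED WORK

The model and the classification are due to Parameswaran et al. [1]. So are the pruning rules in the first half of our proof of Lemma 3.3, the connection with tree partitioning, and the use of dynamic programming with dominated entries discarded. Our hardness graphs adapt their set–element graphs and private parents. Starting from exact cover lets one count serve both reductions.

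The main simplification is in Theorems 4.3 and 5.2. The corresponding programs in [1] track four and three conditional contributions to the candidate set and are written for binary trees. Their correctness proofs are deferred to a technical report, which we have not seen. Forests are handled there by separate reductions to trees, which allow additive errors. Tables 2 and 3 track only the objective and plain counts, and they apply exactly to forests of any degree.

For Theorem 4.2 our gain is modest. The greedy rule and its exchange argument are those of Kundu and Misra [2], whose algorithm [1] invokes as a black box. Their linear-time implementation uses median selection, and we observe that for unit weights a counting sort suffices. The accounting of unions in Lemma 3.4 is folklore from knapsack problems on trees.

Later work mostly studies the interactive problem, in which questions depend on earlier answers [3, 4, 5, 6]. Zhu et al. [4] still quote $O(k^2n^6)$ for non-interactive search with multiple targets. We know of no earlier statement of the Multi half of Lemma 3.3.

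## 7. CONCLUSIONS AND FUTURE WORK

The worst case of a batch of questions is determined by the pairs of nodes it separates. On downward- and upward-forests this yields short recurrences, and on DAGs it places Multi-Bounded in NP. It would be interesting to know whether the three forest cases solved here by tables also have near-linear algorithms.

## REFERENCES

[1] A. Parameswaran, A. Das Sarma, H. Garcia-Molina, N. Polyzotis and J. Widom. Human-assisted graph search: it's okay to ask questions. *PVLDB* 4(5):267–278, 2011. arXiv:1103.3102.

[2] S. Kundu and J. Misra. A linear tree partitioning algorithm. *SIAM J. Comput.* 6(1):151–154, 1977.

[3] Y. Tao, Y. Li and G. Li. Interactive graph search. *SIGMOD*, 2019.

[4] X. Zhu, X. Huang, B. Choi, J. Jiang, Z. Zou and J. Xu. Budget constrained interactive search for multiple targets. *PVLDB* 14, 2021. arXiv:2012.01945.

[5] Z. Wu, X. Zhu, Y. Fang, J. Xu and X. Huang. Interactive graph search for multiple targets on DAGs. *PVLDB* 18(4):1091–1103, 2025.

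[6] S. Lu, R. Wang and Y. Tao. Interactive graph search made simple. *SIGMOD*, 2025.

[7] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[8] D. R. Fulkerson. Note on Dilworth's decomposition theorem for partially ordered sets. *Proc. Amer. Math. Soc.* 7:701–702, 1956.

# APPENDIX

## Outline

Appendix A proves the two lemmas, Appendix B treats Single, and Appendix C treats Multi. We use two classical facts, both only for general DAGs.

- **Exact cover** [7, problem SP2]. Given $3k$ elements and a list of three-element subsets, it is NP-complete to decide whether $k$ of these triples cover all elements.
- **Antichains** [8]. The largest antichain of a strict partial order $\prec$ on $n$ points has size $n-\nu$. Here $\nu$ is the size of a maximum matching in the bipartite graph on two copies of the points, with an edge $uv'$ whenever $u\prec v$. Hence this size is computable in polynomial time.

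The second fact is needed only to improve $\Sigma_2^P$ to NP.

## A. The Two Lemmas

### A.1 Proof of Lemma 3.3

PROOF. In Single, the candidate sets are the classes by definition. Consider Multi.

Fix a target set $U$. Delete $\mathsf{rset}(q)$ for each question $q$ answered NO and $\mathsf{pset}(q)$ for each one answered YES, and call the remainder $P$. Every admissible set with these answers lies in $P$: a NO excludes targets in $\mathsf{rset}(q)$, and after a YES a target in $\mathsf{pset}(q)$ would reach another target. So $\mathsf{cand}(N,U)\subseteq P$. Each question has lost one of its two sides, so $P$ is unseparated.

Conversely, let $S$ be nonempty and unseparated, and let $Y$ be the set of questions that reach a node of $S$. For $v\in S$, let $U_v$ consist of the nodes of $Y\cup\{v\}$ that reach no other node of $Y\cup\{v\}$. Then $v\in U_v$, since otherwise some $q\in Y$ would separate $v$ from a node of $S$. In particular, $U_v$ is admissible.

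By acyclicity, each node of $Y\cup\{v\}$ reaches $U_v$. So a question is answered YES under $U_v$ exactly when it reaches $Y\cup\{v\}$, that is, when it belongs to $Y$. All the sets $U_v$ therefore give the same answers, and one candidate set contains $S$. □

The set $P$ is the formula for the candidate set used in [1]. The proof shows that it gives the same $\mathsf{wcase}$, whether or not an empty target set is allowed.

### A.2 Proof of Lemma 3.4

PROOF. Build $G$ by $n$ root additions and by unions of nonempty forests. For each intermediate forest and each attainable key with $j\le k$, store the least attainable $w$. Fill each table by applying the operation to every entry, or pair of entries, of its input tables, trying both choices for a root. This is correct because $j$ never decreases, and replacing an input by one with the same key and smaller $w$ preserves the new key and cannot increase the new $w$. Back-pointers from the best final entry recover $N$.

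A forest with $s\ge1$ nodes has $O(ks^d)$ keys, so the root additions cost $O(kn^{d+1})$ in total. A union of sizes $s_1,s_2$ costs $O(k^2(s_1s_2)^d)$. Two nodes lie on opposite sides of at most one union, so $\sum s_1s_2\le n^2$, and hence $\sum(s_1s_2)^d\le n^{2d}$. □

## B. Single-Bounded

### B.1 Proof of Theorem 4.1

PROOF. Classes are computable in polynomial time, so the problem is in NP.

Take an exact cover instance, and repeat a triple if necessary so that there are at least $k+4$ triples. Let $H$ have a node for each triple and each element, with edges from each triple to its elements. Its number of nodes $n$ satisfies $n-4k\ge4$. A triple reaches four nodes and an element reaches one. Therefore:

$$\text{a set of at most $k$ nodes of $H$ reaches at least $4k$ nodes iff it is an exact cover.}\tag{1}$$

If $\mathsf{wcase}(N)\le n-4k$, then at most $n-4k$ nodes are unreached, so $N$ is an exact cover. Conversely, an exact cover leaves $n-4k$ nodes unreached, and every other class lies in some $\mathsf{rset}(q)$, of size $4\le n-4k$. □

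### B.2 Proof of Theorem 4.2

PROOF. Count each node among its own ancestors. Two nodes share a class exactly when they have the same nearest asked ancestor, or both have none. We call the nodes with none the class of $\rho$. Call a question set *good* if all classes have at most $B$ nodes, and let $f(F)$ be the least size of a good set in $F$.

Suppose the rule is at $v$ and deletes $T_c$ from the current forest $F$. Then $|T_v|>B$, and each child subtree, having been visited, has at most $B$ nodes. We claim that $f(F)=f(F-T_c)+1$.

Adding $c$ to a good set for $F-T_c$ gives a good set for $F$. Conversely, let $N$ be good for $F$. Since $T_v$ cannot lie in one class, $N$ meets $T_e$ for some child $e$ of $v$. Choose $e=c$ if possible. Then the smaller set $N\setminus T_e$ is good for $F-T_c$. Indeed, if $e=c$, classes only shrink. Otherwise $N$ misses $T_c$, so the class of $v$ loses all of $T_c$ and gains at most $|T_e|\le|T_c|$ nodes, and no other class grows.

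This proves the claim. At the end at most $B$ nodes remain, and they need no question. So the rule returns a smallest good set.

For the running time, compute $|T_v|$ from the sizes of the child subtrees. Only if $|T_v|>B$, order the children by counting sort. This costs $O(\deg v+M)$, where $M$ is the largest of those sizes, and the next deletion removes $M$ nodes permanently. So the whole pass takes $O(n)$ time. Binary search finds the least $B\in\{1,\dots,n\}$ that needs at most $k$ questions. □

### B.3 Proof of Theorem 4.3

PROOF. We check Table 2. In a union, no question of one part reaches the other. So the two unreached sets merge, and all other classes are unchanged. A node is reached by every question exactly when this held in its own part and the other part has no questions.

A new root is reached by every question and reaches no old node. If unasked, it joins the $y$ nodes reached by every question, and it is unreached exactly when $j=0$. If asked, it forms a class by itself and is the only node reached by every question.

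Apply Lemma 3.4 with key $(j,y,z)$ and $d=2$. □

## C. Multi-Bounded

### C.1 Proof of Theorem 5.1

PROOF. Write $u\prec v$ if $u\in\mathsf{pset}(q)$ and $v\in\mathsf{rset}(q)$ for some $q\in N$. This relation is irreflexive by acyclicity. It is transitive, since if $u\prec v\prec x$, the question witnessing $u\prec v$ also reaches $x$. By Lemma 3.3, $\mathsf{wcase}(N)$ is the size of its largest antichain, so the problem is in NP.

For hardness, give each triple of the graph $H$ in B.1 four new parents of its own, and let $n$ be the new number of nodes. We show that the optimum is at most $n-4k$ exactly when an exact cover exists.

Let $N$ be an exact cover. For each $q\in N$, pair its four parents with the four nodes of $\mathsf{rset}(q)$. This gives $4k$ disjoint separated pairs, so $\mathsf{wcase}(N)\le n-4k$.

Conversely, let $|N|\le k$ and $\mathsf{wcase}(N)\le n-4k$. A new parent has empty $\mathsf{pset}$ and separates nothing, so we may assume that $N$ lies in $H$. The nodes not reached by $N$ form an unseparated set. Hence $N$ reaches at least $4k$ nodes, and it is an exact cover by (1). □

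### C.2 Proof of Theorem 5.2

PROOF. We check Table 3. In a union, nodes in different parts are never separated, so $j$, $a$ and $w$ all add.

Now add a root $r$. If unasked, it joins $A$. If asked, it turns $A$ into $\emptyset$ (downward) or $\{r\}$ (upward). This gives the new $a$.

A question at $r$ separates no two old nodes, because $\mathsf{pset}(r)=\emptyset$ (downward) or $\mathsf{rset}(r)=\{r\}$ (upward). So the largest unseparated set avoiding $r$ still has size $w$.

It remains to consider sets containing $r$. An asked upward root is separated from every old node, which gives size $1$. In the other cases only old questions matter. For each old question $q$, the root lies in $\mathsf{pset}(q)$ (downward) or in $\mathsf{rset}(q)$ (upward). So the old nodes not separated from $r$ are exactly those of the old set $A$. That set is unseparated, since it misses one side of every question. This gives size $a+1$.

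Apply Lemma 3.4 with key $(j,a)$ and $d=1$. □

Theorems 4.1–4.3, 5.1 and 5.2 together prove Theorem 3.5.
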